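# Characterising HSIC via Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert–Schmidt Independence Criterion (HSIC) can be estimated without bias from four observations. We ask which other dependence criteria share this property. We consider criteria that vanish exactly under independence and that, like mutual information, never score a random mixture of two features, or of two labels, above both. For classification, such a criterion has an unbiased estimator from at most five observations if and only if it is HSIC with some kernel. With six or seven observations it is still within a constant factor of HSIC. Both thresholds are sharp. For general labels, four observations allow just one further term, which is cubic. However many observations are used, no such criterion is invariant to the location and scale of the features.

## 1 Introduction

A filter for supervised feature selection assigns a score $Q(P)$ to the joint law $P$ of candidate features $x\in\mathcal X$ and a label $y\in\mathcal Y$. It then keeps the candidates that score highest. Song et al. (2007) proposed HSIC (Gretton et al., 2005) as the score. They presented it as a substitute for mutual information and showed that it has an unbiased estimator, a U-statistic of order four. We study the converse: how much freedom in the choice of $Q$ remains once we ask for such an estimator?

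**Conditions on the Criterion.** Let $Q$ be a real function on all joint laws. We call it *admissible* if it satisfies three conditions.

- **I (Detection):** $Q(P)\ge0$, with equality exactly when $x$ and $y$ are independent.
- **II (Unbiasedness):** For some $n$ and some measurable $h$, we have $Q(P)=\int h\,dP^{\otimes n}$ for every $P$. The least such $n$ is the *order* of $Q$.
- **III (Pooling):** If $P$ and $P'$ have the same label marginal or the same feature marginal, then
$$Q(\lambda P+(1-\lambda)P')\le\max\{Q(P),Q(P')\},\qquad 0\le\lambda\le1.$$

Condition III has a direct meaning for feature selection. Form a new feature by tossing a coin for each observation and copying one of two existing features. The new feature should not outrank both originals. The same is asked of a label copied at random from one of two annotators. Mutual information satisfies III because it is convex in either conditional law. None of the conditions mentions a kernel or a Hilbert space.

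**Results.** For classification, with the classes treated symmetrically, we prove the following.

| Order | Admissible criteria |
|---|---|
| at most 3 | none |
| at most 5 | exactly HSIC with a bounded characteristic kernel |
| 6 or 7 | new criteria appear, all within a constant factor of HSIC |
| 8 or more | some are not comparable to any power of HSIC |

Two further requirements single out the Gaussian kernel. We also give a structure theorem for arbitrary labels, and show that at every order an admissible criterion must depend on the location or scale of the features.

## 2 Measures of Dependence

Throughout, $\mathcal X$ and $\mathcal Y$ are measurable spaces with measurable singletons and at least two points each, and $z=(x,y)$. A finite signed measure is *centred* if its total mass is zero. A *contrast* is a finite signed measure on $\mathcal X\times\mathcal Y$ whose two marginals are zero. A law $P$ with marginals $p,q$ has the contrast
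$$\Delta=P-p\otimes q.$$
For a bounded measurable positive semidefinite kernel $K$ on $\mathcal X\times\mathcal Y$, put
$$\mathrm{HSIC}_K(P)=\iint K\,d\Delta\,d\Delta .$$

The usual HSIC has $K(z,z')=k(x,x')\,l(y,y')$. For classification we take $l(y,y')=\mathbf 1\{y=y'\}$ and write
$$\mathrm{HSIC}_k(P)=\sum_y\|\Delta_y\|_k^2,\qquad \|u\|_k^2=\iint k\,du\,du,$$
where $\Delta_y=\Delta(\cdot\times\{y\})$. The kernel $k$ is *characteristic* if $\|u\|_k>0$ for all centred $u\neq0$. This is equivalent to I for $\mathrm{HSIC}_k$. Every $\mathrm{HSIC}_K$ satisfies II with $n=4$, since $\Delta$ is quadratic in $P$. It satisfies III because $\Delta$ is affine in $P$ once either marginal is fixed.

**Unbiasedness Alone Is Not Enough.** Take three feature values and two classes, and let $w\in\mathbb R^3$ be the cross product of the two columns of $P$. Then $w=0$ exactly under independence. Put
$$Q(P)=\tfrac32|w|^2-2(w_1w_2+w_1w_3+w_2w_3).$$
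Since $w$ is orthogonal to the probability vector $p$, two of its entries have a nonpositive product, say $w_1w_2\le0$. Hence
$$Q=\tfrac12|w|^2+(w_1+w_2-w_3)^2-4w_1w_2\ge\tfrac12|w|^2 .$$
So $Q$ satisfies I and II with $n=4$. But it is negative on signed tables with $w$ near $(1,1,1)$. It is therefore not an HSIC, nor any sum of squares.

**Polynomial Expansion.** Assume I and II. The function $h$ must be bounded. Otherwise choose distinct $n$-tuples with $|h|\ge(n2^i)^n$ at the $i$-th, and put mass $2^{-i}/n$ on each entry of that tuple. Under this law $h$ is not integrable. We may also take $h$ symmetric.

For any laws $p,q$ and any contrast $\Delta$, define
$$Q(p,q,\Delta)=\int h\,d(p\otimes q+\Delta)^{\otimes n}=\sum_{j=0}^nQ_j(p,q,\Delta),\tag{1}$$
where $Q_j$ is homogeneous of degree $j$ in $\Delta$. It has degree at most $n-j$ in $p$, and likewise in $q$. We do not require $p\otimes q+\Delta$ to be nonnegative.

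By I, $Q_0=0$. If $p\otimes q+t\Delta$ is a law for all small $|t|$, then I also gives $Q_1=0$ and $Q_2\ge0$. By continuity, these hold whenever $p,q,\Delta$ are finitely supported.

Fix $z_0=(x_0,y_0)$ and let $e_z=(\delta_x-\delta_{x_0})\otimes(\delta_y-\delta_{y_0})$. For given $p,q$, let $f_j(z_1,\dots,z_j)$ be the symmetric multilinear form of $Q_j(p,q,\cdot)$ evaluated at $e_{z_1},\dots,e_{z_j}$. This function is bounded and measurable. Since contrasts have zero marginals,
$$Q_j(p,q,\Delta)=\int f_j\,d\Delta^{\otimes j}.\tag{2}$$
When $p$ and $q$ are finitely supported, $f_2$ is a positive semidefinite kernel.

**Two-by-Two Tables.** A *table* is a nonnegative $2\times2$ matrix $M$ whose entries sum to one.

**Lemma 1.** *A polynomial of degree at most $n$ that is nonnegative on tables, and zero on those with $\det M=0$, equals $(\det M)^2G(M)$ on tables. Here $G$ is nonnegative on tables and has degree at most $n-4$. In particular, the polynomial vanishes on all tables if $n\le3$.*

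*Proof.* Use the affine coordinates $(s,r,M_{11})$, where $s$ and $r$ are the first row and column sums. Then $t:=\det M=M_{11}-sr$. Rewrite the polynomial in $(s,r,t)$. For $0<s,r<1$ it has a local minimum of zero at $t=0$, so $t^2$ divides it. In the affine coordinates $t^2$ has degree four. ∎

Given laws $\mu_1\ne\mu_2$ on $\mathcal X$ and $\nu_1\ne\nu_2$ on $\mathcal Y$, let $P_M=\sum_{a,b}M_{ab}\,\mu_a\otimes\nu_b$. Its contrast is $(\det M)\,u\otimes v$, with $u=\mu_1-\mu_2$ and $v=\nu_1-\nu_2$. Lemma 1 gives
$$Q(P_M)=(\det M)^2G(M),\qquad \deg G\le n-4.\tag{3}$$
So the order is at least four. If $\det M=0$, comparison with (1) gives $G(M)=Q_2(p,q,u\otimes v)$, where $p,q$ are the marginals of $P_M$.

## 3 Uniqueness of HSIC

Call a symmetric function of $z_1,\dots,z_j$ *alternating* if it changes sign when two labels are exchanged and the features stay in place. The results of this section are proved in the appendix.

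**Theorem 2 (Structure up to Order Five).** *If $Q$ is admissible of order at most five, then for all $P$*
$$Q(P)=\mathrm{HSIC}_K(P)+\int f_3\,d\Delta^{\otimes3}+\int f_4\,d\Delta^{\otimes4}.\tag{4}$$
*Here $K,f_3,f_4$ are bounded and do not depend on $P$. The function $f_4$ is alternating, and $f_3$ sums to zero over the permutations of its labels.*

*If the order is four, then $f_4=0$ and $f_3$ is alternating. In that case $Q=\mathrm{HSIC}_K$ whenever $\mathcal X$ or $\mathcal Y$ has at most three points.*

The last two terms of (4) vanish on contrasts of the form $u\otimes v$. Either of two mild requirements removes them entirely. A criterion for classification is *symmetric* if renaming the classes does not change it. For general labels, let $P_t=p\otimes q+t\Delta$ be the law obtained by redrawing the label independently with probability $1-t$. We say that *label noise preserves rankings* if $Q(P)\le Q(P')$ implies $Q(P_t)\le Q(P'_t)$ for $0\le t\le1$.

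**Theorem 3 (HSIC is Unique).**

*(a) Let $\mathcal Y$ be finite. A criterion is symmetric and admissible of order at most five if and only if it equals $\mathrm{HSIC}_k$ for a bounded characteristic kernel $k$. With two classes, symmetry is automatic.*

*(b) Let $\mathcal Y$ be arbitrary. An admissible criterion of order at most five equals some $\mathrm{HSIC}_K$ if and only if label noise preserves its rankings.*

**The Gaussian Kernel.** Backward elimination needs a criterion $Q_d$ for each number $d$ of features. Write $P^\nu$ for the law obtained from $P$ by appending a real feature with law $\nu$, independent of everything else. Appending the same irrelevant feature to two candidates should not change their order.

**Corollary 4 (Gaussian HSIC is Unique).** *Let $\mathcal Y$ be finite. For each $d\ge1$, let $Q_d$ be a symmetric admissible criterion of order at most five with $\mathcal X=\mathbb R^d$, invariant under isometries of $\mathbb R^d$. Suppose that for every $\nu$,*
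$$Q_d(P)\le Q_d(P')\quad\Longrightarrow\quad Q_{d+1}(P^\nu)\le Q_{d+1}(P'^{\,\nu}).$$
*Then there is a single $\sigma>0$ such that every $Q_d$ is a positive multiple of $\mathrm{HSIC}_k$ with $k(x,x')=\exp(-\sigma\|x-x'\|^2)$.*

## 4 Criteria of Higher Order

By Theorem 2, a criterion of order at most five sees $P$ only through its contrast. Up to a constant factor, this remains true at every order.

**Theorem 5 (The Contrast Determines the Score).** *Let $Q$ be admissible of order at most $n$. If $P$ and $P'$ have the same contrast, then $Q(P')\le34^nQ(P)$. Moreover, if $P$ has contrast $\Delta$, then for all laws $p',q'$ and all $j$,*
$$|Q_j(p',q',\Delta)|\le C_n\,Q(P),\tag{5}$$
*where $C_n$ depends only on $n$.*

*Proof.* Put $p_s=(1-s)p+sp'$ and $q_s=(1-s)q+sq'$. Mix $P$ with $p\otimes q$ in any proportion. Then mix in $p'\otimes q$ with weight $s$, and then $p_s\otimes q'$ with weight $s$. Each added law has score zero and shares a marginal with the current law. So III gives
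$$0\le Q(p_s,q_s,t\Delta)\le Q(P)\qquad\text{for }0\le t\le(1-s)^2 .$$

Fix $t\in[0,1]$. The polynomial $s\mapsto Q(p_s,q_s,s^2t\Delta)$ has degree at most $2n$ and lies in $[0,Q(P)]$ for $0\le s\le\frac12$. The extremal property of the Chebyshev polynomial $T_{2n}$ bounds its value at $s=1$:
$$|Q(p',q',t\Delta)|\le T_{2n}(3)\,Q(P)\le34^nQ(P).$$
Taking $t=1$ proves the first claim. The second follows because the coefficients of a polynomial of degree at most $n$ are bounded by a constant times its supremum on $[0,1]$. ∎

The next two theorems build on (5), and are proved in the appendix.

**Theorem 6 (Orders Six and Seven).** *Let $Q$ be a symmetric admissible criterion of order at most seven for $c$ classes. There is a bounded characteristic kernel $k$ such that, for all $P$,*
$$C^{-1}\,\mathrm{HSIC}_k(P)\le Q(P)\le C\,c^7\,\mathrm{HSIC}_k(P).$$
*The constant $C$ is absolute: it depends neither on $Q$ nor on $\mathcal X$.*

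One would like to avoid choosing a kernel width. No increase in the order achieves this, even approximately. For a map $g$ of the features, let $gP$ be the law of $(g(x),y)$.

**Theorem 7 (No Admissible Criterion is Scale Free).** *Let $\mathcal X=\mathbb R^d$, let $\mathcal Y$ be arbitrary, and let $Q$ be admissible of any order. There is no constant $L$ such that $Q(gP)\le L\,Q(P)$ for all laws $P$ and all maps $g(x)=ax+b$ with $a>0$.*

## 5 Connections to Other Approaches

**Axioms for Dependence.** Rényi (1959) and Móri and Székely (2019) list desirable properties and exhibit measures that have them. Our conditions instead determine the family of measures. Sejdinovic et al. (2013) identify distance covariance with HSIC, and Guella (2022) develops HSIC for kernels that are not products. Both begin with a kernel or a distance, whereas in Theorem 3 the kernel is the conclusion.

**Unbiased Estimation.** That unbiased estimability forces a polynomial goes back to Halmos (1946) and Bickel and Lehmann (1969). The closest work to ours is that of Kong (2020, 2026), who combines it with the data processing inequality on finite alphabets. The squared determinant factor in Lemma 1 appears there, and we claim no novelty for that lemma. Kong (2026) shows that I, II and data processing are compatible only when the processed variable is binary. We use the convexity of mutual information instead, weakened to III. This leaves solutions on general spaces, and we identify them.

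**Rank Statistics.** The sign covariance $\tau^*$ of Bergsma and Dassios (2014) has order four and is invariant to location and scale. It satisfies I for all real bivariate laws (Grünewald & Huang, 2026). By Theorem 7 it violates III, as does every rank U-statistic satisfying I. Thus, given I, any two of unbiasedness, pooling and invariance can be had, through HSIC, $\tau^*$ or mutual information. All three cannot.

**Failures of Dependence Maximisation.** Liu and Ruan (2024) show that maximising HSIC with a radial kernel can discard relevant features. Suppose the criteria of Corollary 4 are normalised so that appending a constant feature leaves the score unchanged. With two classes, their counterexample then applies to every such family. A repair must give up one of these requirements.

## 6 Variants of HSIC

Three admissible criteria show that our theorems are sharp.

**Order four, four classes.** Let $|\mathcal X|=|\mathcal Y|=4$, regard $P$ as a matrix, and put
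$$Q(P)=\|\Delta\|_F^2+\det P.$$
Row and column operations give $\det P=\det\Delta'$, where $\Delta'$ is the leading $3\times3$ block of $\Delta$. The second derivative of $\det\Delta'$ in a direction $E$ is $2\operatorname{tr}(\operatorname{adj}(E)\Delta')$. Its absolute value is at most $\frac2{\sqrt3}\|E\|_F^2\|\Delta\|_F$.

The entries of $\Delta$ are at most $\frac14$ in absolute value, so $\|\Delta\|_F\le1$. On this ball $Q$ is strictly convex in $\Delta$, with minimum zero at the origin. Hence $Q$ is admissible, and the cubic term in Theorem 2 does occur.

**Order six.** Let $B$ be a nonempty proper measurable subset of $\mathcal X$, let $k$ be characteristic, and put
$$Q(P)=\bigl(1+\tfrac12p(B)^2\bigr)\,\mathrm{HSIC}_k(P).$$
The function $\omega(s)=(1+s^2/2)^{-1/2}$ is concave on $[0,1]$. With either marginal fixed, the set
$$\{Q\le r^2\}=\bigl\{\sqrt{\mathrm{HSIC}_k}\le r\,\omega(p(B))\bigr\}$$
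is therefore convex. So $Q$ is symmetric and admissible of order at most six. It is not a function of $\Delta$, and Theorems 2 and 3 fail at this order.

**Order eight.** Let $\mathcal X=\mathbb N$ and $Q(P)=\sum_{x,y}\Delta(x,y)^4$. This is symmetric and admissible of order at most eight. Suppose it were within constant factors of $\mathrm{HSIC}_k^\gamma$. Scaling $\Delta$ forces $\gamma=2$, so $\|u\|_k\asymp\|u\|_{\ell_4}$ for finitely supported centred $u$.

Now take $u=\sum_{i\le N}\pm(\delta_{2i}-\delta_{2i-1})$. The average of $\|u\|_k^2$ over the signs is of order $N$, whereas $\|u\|_{\ell_4}^2=\sqrt{2N}$. This is a contradiction, so Theorem 6 fails at order eight.

## 7 Conclusion

Among symmetric classification criteria that detect all dependence and respect pooling, a U-statistic estimator of order at most five characterises HSIC. Leaving HSIC by more than a constant factor takes eight observations, and no number of observations gives invariance to location and scale. For general labels we have not determined exactly which cubic and quartic terms in (4) are admissible, nor whether Theorem 6 extends to regression.

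## Appendix

A function is *quasi-convex* if its sublevel sets are convex. Condition III says that $Q$ is quasi-convex when either marginal is fixed. A quasi-convex function has no strict local maximum on any line. If it is smooth, its second derivative is therefore nonnegative in each direction in which its first derivative vanishes (Arrow & Enthoven, 1961).

**Lemma 8.** *Let $g(s,t)=a(s)t^2+b(s)t^3+O(t^4)$ be a polynomial that is quasi-convex near the origin, with $a(0)>0$.*

*(i) If $g$ is affine in $s$, then it does not depend on $s$.*

*(ii) If $a$ is constant, then $b$ is affine.*

*Proof.* Using the direction $(g_t,-g_s)$, we have near the origin
$$D:=g_t^2g_{ss}-2g_sg_tg_{st}+g_s^2g_{tt}\ge0 .$$
For (i), suppose $g_s=\kappa t^j+O(t^{j+1})$ with $\kappa\ne0$ and $j\ge2$. At $s=0$,
$$D=(2-4j)\,a(0)\,\kappa^2t^{2j}+O(t^{2j+1}),$$
which is negative for small $t\neq0$. For (ii), $D=4a^2b''(s)t^5+O(t^6)$. Since $t$ takes both signs, $b''=0$. ∎

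**Proof of Theorem 2.** We first work on a finite grid in $\mathcal X\times\mathcal Y$ that contains $z_0$ and has at least two points on each side. In Steps 1–3 we use (1) with $n=5$, take $p,q$ strictly positive, and keep $q$ fixed. Let $A_p$ be the symmetric bilinear form of $Q_2(p,q,\cdot)$. Let $\dot A_u$ be its derivative at $p$ in the centred direction $u$.

The map $(p,\Delta)\mapsto p\otimes q+\Delta$ is affine and fixes the label marginal. So $Q(p,q,\Delta)$ is jointly quasi-convex in $(p,\Delta)$ wherever this measure is a law. It follows that
$$A_p(\Delta,\Delta)=\lim_{t\to0}t^{-2}Q(p,q,t\Delta)$$
is jointly quasi-convex over all strictly positive $p$ and all contrasts.

*Step 1: flat directions.* Let $u,v$ be nonzero and centred. Apply (3) with $\mu_{1,2}=p\pm\varepsilon u$ and $\nu_{1,2}=q\pm\varepsilon v$, keeping the column sums of $M$ equal to $\frac12$. Since $G$ is affine,
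$$Q(p+su,\,q,\,t\,u\otimes v)=t^2(\alpha+\beta s+\gamma t).$$
At $s=0$ this is positive for small $t\ne0$ of either sign, so $\alpha>0$. Lemma 8(i) gives $\beta=0$. Thus
$$A_{p+su}(u\otimes v,u\otimes v)\text{ is positive and constant in }s.\tag{6}$$

*Step 2: $A_p$ does not depend on $p$.* We first claim that
$$\text{if }A_{p+su}(\Delta,\Delta)\text{ is positive and constant in }s,\text{ then }\dot A_u(\Delta,\cdot)=0.\tag{7}$$
Take a contrast $\Delta'$. Subtracting a multiple of $\Delta$ from it does not change $\dot A_u(\Delta,\Delta')$, so we may assume $A_p(\Delta,\Delta')=0$. The quasi-convex function
$$\varphi(s,t)=A_{p+su}(\Delta+t\Delta',\Delta+t\Delta')$$
then has zero gradient at the origin. Its Hessian there is therefore positive semidefinite. Since $\varphi_{ss}=0$, we get $0=\varphi_{st}=2\dot A_u(\Delta,\Delta')$, proving (7).

By (6) and (7), $\dot A_u(u\otimes v,\cdot)=0$ for all $u,v$. Hence the trilinear form
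$$(u_1,u_2,u_3)\mapsto\dot A_{u_1}(u_2\otimes v,u_3\otimes v)$$
is antisymmetric in its first two arguments. It is also symmetric in its last two. Such a form is zero: a cyclic shift changes its sign, and three cyclic shifts give the identity.

So $A_p(u\otimes v,u\otimes v)$ does not depend on $p$ at all. We can now apply (7) to $\Delta=u\otimes v$ in *every* direction. It shows that $A_p(u\otimes v,\cdot)$ does not depend on $p$. The measures $u\otimes v$ span the contrasts, so $A_p=A$ is constant.

*Step 3: $Q$ does not depend on the marginals.* Suppose $A(\Delta,\Delta)>0$, and put $g(s,t)=Q(p+su,q,t\Delta)$. The coefficient of $t^2$ is constant by Step 2. That of $t^3$ is affine in $s$ by Lemma 8(ii). Those of $t^4$ and $t^5$ are affine by the degree bounds in (1). Lemma 8(i) now shows that $g$ does not depend on $s$.

Such contrasts are dense, because $A$ is positive semidefinite and nonzero. So $Q(p,q,\Delta)$ is independent of $p$ for every $\Delta$. Exchanging the roles of features and labels shows that it is independent of $q$. By continuity we may take $p\otimes q=\delta_{z_0}$. Writing $F_j=Q_j(\delta_{x_0},\delta_{y_0},\cdot)$, we obtain
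$$Q(P)=\sum_{j=2}^5F_j(\Delta)\tag{8}$$
for all finitely supported $P$.

For general $P$, the difference of the two sides of (8) is the mean of a fixed bounded symmetric function $h'$ of ten observations. Its mean under $\sum_{i=1}^{10}w_i\delta_{z_i}$ is a homogeneous polynomial in $w$ that vanishes on the simplex. The coefficient of $w_1\cdots w_{10}$ is $10!\,h'(z_1,\dots,z_{10})$. So $h'=0$, and (8) holds for all $P$. By (2), each $F_j$ has a bounded kernel $f_j$, and $K=f_2$ is positive semidefinite.

*Step 4: the higher terms.* Let $n\in\{4,5\}$ be the order, and use $F_j$ also for the symmetric multilinear form. On the grid, measures of mass one have affine coordinates
$$P=\delta_{z_0}+u\otimes\delta_{y_0}+\delta_{x_0}\otimes v+\Gamma,$$
with $u,v$ centred and $\Gamma$ a contrast. In these coordinates $\Delta=\Gamma-u\otimes v$.

Expand (8). The term of $F_j$ with $i$ arguments equal to $u\otimes v$ and the rest equal to $\Gamma$ is the only term of degrees $(j-i,i,i)$ in $(\Gamma,u,v)$. Since $Q$ has degree at most $n$, this term vanishes when $j+i>n$. We use three cases.

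- For $i=1$ and $j\ge n$, we get $F_j=0$, because the $u\otimes v$ span.
- For $i=2$ and $j=n-1$, polarisation and symmetry give
$$F_{n-1}(u_1\otimes v_1,u_2\otimes v_2,\dots)=-F_{n-1}(u_1\otimes v_2,u_2\otimes v_1,\dots).$$
So $f_{n-1}$ is alternating.
- For $i=j=3$, polarising $F_3(u\otimes v)=0$ shows that $f_3$ sums to zero over the permutations of its labels.

Finally, an alternating $f_3$ vanishes if two labels coincide. By construction it also vanishes if one label is $y_0$. So it is zero when $|\mathcal Y|\le3$. Being symmetric, it also changes sign when two features are exchanged, and the same argument applies to $\mathcal X$. ∎

**Proof of Theorem 3.** (a) Sufficiency was shown in Section 2. With two classes every contrast is $u\otimes(\delta_1-\delta_2)$, so (4) already has the form $\mathrm{HSIC}_k$.

Suppose there are at least three classes and $Q$ is symmetric. For fixed finitely supported centred $u_1,\dots,u_j$, the form $F_j(u_1\otimes v_1,\dots,u_j\otimes v_j)$ is invariant under permutations of the classes. Extend it to all vectors $v_i$ by subtracting their means. The entries of an invariant tensor depend only on which indices coincide. So the form is a linear combination of
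$$\prod_{S\in\pi}\ \sum_y\ \prod_{i\in S}v_i(y),$$
where $\pi$ ranges over the partitions of $\{1,\dots,j\}$. On centred vectors, partitions with a singleton contribute zero.

- For $j=2$ the form is $\kappa(u_1,u_2)\langle v_1,v_2\rangle$. By (2), $F_2=\mathrm{HSIC}_k$ with $k(x,x')=\kappa(\delta_x-\delta_{x_0},\delta_{x'}-\delta_{x_0})$.
- For $j=3$ it is $\tau(u_1,u_2,u_3)\sum_yv_1(y)v_2(y)v_3(y)$, with $\tau$ symmetric. Since $F_3(u\otimes v)=0$, we have $\tau(u,u,u)=0$, and so $\tau=0$.
- For $j=4$ each remaining partition is fixed by a transposition, so antisymmetrisation annihilates it. Since $f_4$ is alternating, it is zero.

Thus $Q=\mathrm{HSIC}_k$, and I makes $k$ characteristic.

(b) Label noise multiplies $\mathrm{HSIC}_K$ by $t^2$, so it preserves rankings. Conversely, suppose it preserves the rankings of $Q$. Then it preserves ties. Fix a dependent law $P'$ on a two-by-two grid, for which (4) gives $Q(P'_t)=t^2Q(P')$. Given $P$, choose $s>0$ so small that $Q(P_s)=Q(P'_r)$ for some $r\in[0,1]$. Then $Q(P_{st})=t^2Q(P_s)$ for all $t\in[0,1]$. So the cubic and quartic terms of (4) vanish at $P$. ∎

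**Proof of Corollary 4.** After Theorem 3, this is a variant of Maxwell's characterisation of the Gaussian. Write $Q_d=\mathrm{HSIC}_{k_d}$. Apply isometry invariance to the laws $\frac12(\delta_{(x,1)}+\delta_{(x',2)})$. It gives
$$\|\delta_x-\delta_{x'}\|_{k_d}^2=\psi_d(\|x-x'\|^2),$$
where $\psi_d$ is bounded, and positive except at zero. On centred measures, $k_d$ may be replaced by $-\psi_d/2$.

Any two dependent laws can be brought to a tie by adding label noise to one of them. This multiplies $Q_d(P)$ and $Q_{d+1}(P^\nu)$ by the same factor. Appending a feature preserves ties, so $Q_{d+1}(P^\nu)/Q_d(P)$ does not depend on $P$.

Taking $\nu=\delta_0$ shows that all $\psi_d$ are multiples of one function $\psi$. Taking $\nu$ uniform on $\{0,\sqrt s\}$ shows that $\psi(r)+\psi(r+s)-\psi(s)$ is proportional to $\psi(r)$. Hence, for some function $a$,
$$\psi(r+s)=\psi(s)+a(s)\psi(r).$$
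Exchanging $r$ and $s$ gives $a=1-\kappa\psi$ for a constant $\kappa$. If $\kappa=0$, then $\psi$ is additive and hence unbounded, which is impossible.

So $\kappa\ne0$, and $a$ is a bounded nonconstant solution of $a(r+s)=a(r)a(s)$. It takes values in $[0,1]$ and is nonincreasing. Therefore $a(s)=e^{-\sigma s}$ for $s>0$, with $0<\sigma\le\infty$. The case $\sigma=\infty$ gives the kernel $\mathbf 1\{x=x'\}$. It vanishes on nonatomic measures and violates I. ∎

**Proof of Theorem 6.** Below, $C$ denotes absolute constants. Let $q_0$ be uniform on the classes and put $H(\Delta)=Q_2(\delta_{x_0},q_0,\Delta)$. By (2) and the case $j=2$ in the proof of Theorem 3(a), $H$ is $\mathrm{HSIC}_k$ for a bounded kernel $k$. Inequality (5) gives the lower bound $H(\Delta)\le CQ(P)$.

For the upper bound, let $u\ne0$ and $v$ be centred, and put
$$p_\eta=(1-\eta)\delta_{x_0}+\eta\,\frac{|u|}{|u|(\mathcal X)}.$$
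Then $p_\eta\otimes q_0+t\,u\otimes v$ is a law for small $|t|$. Apply (5) to this law, divide by $t^2$, and let $t\to0$ and then $\eta\to0$. For all $p',q'$ we obtain
$$|Q_2(p',q',u\otimes v)|\le C\,H(u\otimes v).\tag{9}$$

Consider the polynomials of degree at most three on tables that are nonnegative and have maximum one. They form a compact set. By Lemma 1, none of them vanishes on all tables with $\det M=0$. Hence every nonnegative polynomial $G$ of degree at most three on tables satisfies
$$\max_M G(M)\le C\max_{\det M=0}G(M).$$
Since $n\le7$, this applies to the $G$ in (3). Together with (9), it gives
$$Q(P_M)\le C\,H\bigl((\det M)\,u\otimes v\bigr).\tag{10}$$

Now let $P$ be any law in which $c'\ge2$ classes have positive probability; otherwise $Q(P)=0$. For each such class $y$, let $\mu_y$ be the law of the features given that class. Let $\mu_{-y}$ and $q_{-y}$ be the laws of the features and of the label given that the class is not $y$. Put
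$$P^y=q_y\,\mu_y\otimes\delta_y+(1-q_y)\,\mu_{-y}\otimes q_{-y}.$$
This law has marginals $p,q$ and contrast
$$\Delta_y\otimes(\delta_y-q_{-y})=\frac{\Delta_y\otimes(\delta_y-q)}{1-q_y}.$$
It is either independent or of the form $P_M$. Since $\|\delta_y-q_{-y}\|_{\ell_2}^2\le2$, (10) gives $Q(P^y)\le CH(\Delta)$.

Mix the laws $P^y$ with weights $(1-q_y)/(c'-1)$. Because $\sum_y\Delta_y=0$, the mixture has contrast $\Delta/(c'-1)$. By III,
$$0\le Q(p,q,t\Delta)\le CH(\Delta)\qquad\text{for }0\le t\le1/(c'-1).$$
Chebyshev extrapolation to $t=1$ costs at most a factor $T_7(2c'-3)\le(4c)^7$. This proves the upper bound, which with I shows that $k$ is characteristic. ∎

**Proof of Theorem 7.** We extract from $Q$ a seminorm whose power is a polynomial; see Ahmadi et al. (2019) for such norms. We then use the classical fact that a uniformly convex space contains no bounded infinite tree (James, 1972; Pisier, 1975), proving the case we need.

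Suppose $L$ exists. By restricting to a coordinate axis we may take $d=1$. Fix two labels and put $q=\frac12(\delta_{y_1}+\delta_{y_2})$ and $v=\frac12(\delta_{y_1}-\delta_{y_2})$. Let $L^1_0$ be the space of integrable functions on $\mathbb R$ with integral zero. For a density $p$ and $u\in L^1_0$, put
$$R_j(p,u)=Q_j(p,q,u\otimes v).$$
Let $j$ be least such that $R_j$ is not identically zero. It exists by I, and $j\ge1$.

If $|u|$ is at most a multiple of $p$, then $p\otimes q+t\,u\otimes v$ is a law for small $|t|$, and
$$R_j(p,u)=\lim_{t\downarrow0}t^{-j}Q(p,q,t\,u\otimes v).$$
For finitely many $u_i$, this domination can be arranged by replacing $p$ with $(1-\eta)p+\eta\bar p$, where $\bar p\propto\sum_i|u_i|$. Letting $t\downarrow0$ and then $\eta\downarrow0$ gives three facts, for all densities $p,p'$ and all $u\in L^1_0$:

1. $R_j(p,\cdot)$ is nonnegative and quasi-convex, by I and III. In particular $j$ is even.
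2. $R_j(p',u)\le C_nR_j(p,u)$, by (5).
3. $R_j(p,u)\le L\,R_j(gp,gu)$, by the hypothesis applied to $g^{-1}$. Here $gp$ and $gu$ are image measures.

Fix $p$ and put $N=R_j(p,\cdot)^{1/j}$. It is even and homogeneous with convex sublevel sets, so it is a seminorm. It is nonzero by fact 2. It is at most a multiple of $\|\cdot\|_1$, because $h$ is bounded. Facts 2 and 3 give
$$N(gu)^j\ge(LC_n)^{-1}N(u)^j.\tag{11}$$

For $w,u\in L^1_0$, the function
$$\chi(t)=\tfrac12\bigl(N(w+tu)^j+N(w-tu)^j\bigr)-N(w)^j$$
is an even convex polynomial of degree at most $j$, with $\chi(0)=0$. Its coefficient of $t^j$ is $N(u)^j$, and its supremum on $[-1,1]$ is $\chi(1)$. Chebyshev's bound on the leading coefficient therefore gives
$$\max_\pm N(w\pm u)^j\ge N(w)^j+2^{1-j}N(u)^j.\tag{12}$$

For a bounded interval $J$ with halves $J_\pm$, let $\rho_J$ be the uniform density on $J$ and put $u_J=\frac12(\rho_{J_+}-\rho_{J_-})$. Then $\rho_{J_\pm}=\rho_J\pm u_J$. Any two of the $u_J$ are images of each other under maps $g$.

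Starting from any $J_0$, apply (12) with $w=\rho_{J_m}-\rho_{J_0}$ and $u=u_{J_m}$, and let $J_{m+1}$ be the half that attains the maximum. By (11),
$$N(\rho_{J_m}-\rho_{J_0})^j\ge m\,2^{1-j}(LC_n)^{-1}N(u_{J_0})^j .$$
The left side is bounded in $m$, since $\|\rho_{J_m}-\rho_{J_0}\|_1\le2$. Hence $N(u_{J_0})=0$ for every interval $J_0$. These Haar functions span a dense subspace of $L^1_0$. So $N=0$, a contradiction. ∎
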